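# Patents and the Limits of Radical Innovation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far patents can postpone stagnation when overlapping generations experiment on a Brownian path of technologies. We allow any system of licenses and royalties that balances its budget each period, involves no bubble, and can be refused by each agent once the period's choices are known. Without drift, no such system sustains innovation, even if patents never expire. The largest probability of reaching payoff $h$ is of exact order $h^{-(1-\delta)/2}$, where $\delta$ is the discount factor. If patents last $L$ periods and large radical innovations of size $y$ cost of order $y^\beta$, the largest expected long-run payoff is of exact order $L^{(1+\delta)\beta/(4\beta-2)}$. With positive drift and $\beta>1$, it is $\exp(\Theta(L^{\beta/(\beta-1)}))$, and unending growth is possible if and only if patents never expire. Explicit licensing schemes attain each of these orders.

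*JEL Classification*: D83, O31, O34. *Keywords*: Patents, Experimentation, Stagnation, Overlapping Generations.

# 1 Introduction

The Statute of Monopolies protected an inventor for fourteen years. James Watt persuaded Parliament to protect his engine for about thirty, and the usual term today is twenty. Such laws let the users of existing inventions pay for the search for new ones. Can this source of finance keep the search going forever?

Garfagnini and Strulovici (2012, henceforth GS) provide a setting in which to ask. Agents who live for two periods try technologies on a half-line, and payoffs follow a Brownian path. GS prove that radical innovation, which extends the explored interval, eventually stops. They propose patents as a remedy, and argue that royalties strengthen the incentive to innovate under a range of spans, durations and fee schedules. They leave open whether any of these designs overturns stagnation, and how much the best one achieves.

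We answer both questions for a class that we call *self-financing*. Payments balance in each period, they do not explode at the rate of discount, and an agent can always refuse and use a technology in the public domain. Patents may otherwise have any breadth. They may be pooled, resold, or tied to a duty to innovate, and fees may depend on the whole history.

The table summarizes the results. Here $z_\infty$ is the supremum of the payoffs ever discovered, and the formulas describe the best that a self-financing system can do. Large radical innovations of size $y$ cost of order $y^\beta$.

| | Patents last $L$ periods | Patents never expire |
|---|---|---|
| No drift | Stagnation; $E z_\infty\asymp L^{\frac{(1+\delta)\beta}{4\beta-2}}$ | Stagnation; $P(z_\infty\ge h)\asymp h^{-\frac{1-\delta}{2}}$ |
| Positive drift, $\beta>1$ | Stagnation; $\log E z_\infty\asymp L^{\frac{\beta}{\beta-1}}$ | Unending growth with positive probability |

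The obstacle is that an innovator must be compensated for working at the frontier instead of using the best known technology. The most that he can be promised is the present value of the patents in force. Without drift, the frontier eventually falls so far below the best technology that even the present value of all output cannot cover the difference.

The matching lower bounds come from licensing schemes in which access to patented technologies is conditional on innovating. For perpetual patents without drift, the interval patents of GS are broad enough. The other three constructions use patents that also reach beyond the frontier. These schemes are designed to prolong innovation, and we do not claim that they raise welfare.

The closest work is GS and its published version, Garfagnini and Strulovici (2016). Their stagnation theorems concern an economy without patents. The Brownian representation of technologies goes back to Jovanovic and Rob (1990) and was developed by Callander (2011). Urgun and Yariv (2025) and Wong (2025) study a long-lived searcher, who optimally stops once the path has fallen far enough below its maximum. A similar boundary appears here, but it comes from participation constraints and moves with the value of the patents. We know of no earlier bound on what patent systems can achieve in these models.

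The paper is also related to work on patent design. Nordhaus (1969) studies patent length, while O'Donoghue, Scotchmer, and Thisse (1998) and Hopenhayn, Llobet, and Mitchell (2006) study protection against later improvements. Our broad patents resemble the prospects of Kitch (1977). In Romer (1990), perpetual patents support unending growth, but research there never has to cross a long stretch of inferior technologies.

Finally, we borrow several ideas. Summing participation constraints into a present-value constraint is standard under limited commitment (Thomas and Worrall (1988)). Chains of payments from young to old come from Samuelson (1958), and Rangel (2003) uses them to support investment in later generations. Our main probabilistic tools are due to Lehoczky (1977) and Azéma and Yor (1979).

# 2 The Model

**Technologies.** We use the environment of GS, with units chosen so that volatility is one. Technology $x\ge0$ pays $f(x)$, where $f$ is a Brownian motion with drift $\kappa\ge0$ and $f(0)=0$. In each period $t=0,1,\dots$, a young agent chooses $x_t$ and an old agent chooses $x_t'$. Both payoffs then become public. Agents are risk neutral and discount by $\delta\in(0,1)$.

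Among $0$ and the technologies tried before period $t$, let $\bar x_t$ be the largest (the *frontier*), and let $z_t$ be the highest payoff. The *gap* is $\rho_t=z_t-f(\bar x_t)$. We set $z_t=\bar x_t=0$ for $t\le0$, and write
$$y_t=\bar x_{t+1}-\bar x_t,\qquad Y_t=\max_{s\le t}y_s .$$
Given the history, $f$ is a Brownian bridge between consecutive tried technologies and a Brownian motion beyond the frontier.

A choice $x\le\bar x_t$ is costless. A *radical* innovation $x>\bar x_t$ costs $c(x-\bar x_t)$. We keep the conditions that GS impose on $c$.

**Assumption 1.** *The cost $c$ is $C^2$, convex and strictly increasing, with $c(0)=0$. At least one of $c'(0)$ and $c''(0)$ is positive.*

We say that $c$ has *order* $\beta\ge1$ if $c(y)/y^\beta$ is bounded away from zero and infinity on $y\ge1$. Whenever $\kappa>0$, we assume that $c$ has some order $\beta>1$.

**Patents.** Let $u_t,u_t'$ be the payoffs of the young and the old agent net of innovation costs, and let $r_t,r_t'$ be the net transfers that they receive. Costs and transfers are integrable. Choices are functions of the public history, which may include lotteries independent of $f$. We write $E_t$ for expectation given this history, including the lottery of period $t$. Transfers may also depend on the period's results.

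If patents last $L\in\{1,2,\dots,\infty\}$ periods, then every technology tried before period $t-L$ is free in period $t$. The best of these pays $p_t=z_{t-L}$, with $p_t=0$ when $L=\infty$.

**Definition 1.** *An outcome $(x_t,x_t',r_t,r_t')_{t\ge0}$ is* self-financing with term $L$ *if it satisfies the following conditions.*

1. *Budget balance: $r_t+r_t'\le0$ for all $t$.*
2. *Participation: for all $t$,*
$$E_t[u_t'+r_t']\ge p_t,\qquad E_t\big[u_t+r_t+\delta(u'_{t+1}+r'_{t+1})\big]\ge p_t+\delta p_{t+1}.$$
3. *No bubble: $\delta^tE|r_t'|\to0$.*

Participation holds in every pure-strategy equilibrium, with or without public lotteries, of a game in which an agent can always use the free technologies and pay nothing. The flat one-period royalty of GS is an example with $L=1$. Section 6.2 shows what happens when the conditions are relaxed.

The economy *stagnates* if $\bar x_\infty=\lim\bar x_t$ is finite, in which case $z_\infty=\lim z_t$ is finite too. Counting radical innovations would be misleading here, since royalties can pay for infinitely many steps of finite total length.

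**Licensing schemes.** Our lower bounds are equilibrium outcomes of explicit games. A *licensing scheme* publicly offers each living agent a technology and a transfer, and the agents simultaneously accept or refuse. An agent who refuses is confined to unpatented technologies for the rest of his life.

- Under a *broad* scheme, he may use $[0,\bar x_{t-L}]$ in period $t$.
- Under a *narrow* scheme, he may also go beyond the frontier, and use any interval that he opened himself. This is the span of the patents in GS.

A refusal cancels the period's transfers and ends the scheme from the next period on. The scheme may also end by its own rules. After it ends there are no transfers, and agents who have not refused choose freely, as in GS. A scheme *works* if accepting every offer is an equilibrium and the resulting outcome is self-financing.

Unless stated otherwise, $C$ and $a$ denote positive constants that depend only on $c,\delta,\kappa$ and may change from line to line.

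# 3 What Patents Can Pay For

Let
$$K=\frac{2}{1-\delta},\qquad \theta=\frac1K=\frac{1-\delta}{2},$$
and let $v_t=E_t[u_t'+r_t']-p_t\ge0$ be the surplus of the old agent. All our upper bounds start from the following inequality.

**Proposition 1 (Financing Constraint).** *In every self-financing outcome, almost surely,*
$$v_t+\rho_t\mathbf 1_{\{y_t>0\}}+\tfrac12c(y_t)\le K(z_t-p_t)+C\big(1+\sqrt{Y_t}\big)\quad\text{for all }t. \tag{1}$$

Each of two agents would pay up to $z_t-p_t$ for a license. If this advantage lasted forever, its present value would be $K(z_t-p_t)$. Future discoveries add little, because they are either limited by the width of the existing intervals or have to be paid for. Radical innovation therefore stops once the gap is much larger than $K(z_t-p_t)$.

# 4 Perpetual Patents and Long-Run Stagnation

**Theorem 1.** *Suppose that $\kappa=0$.*

*i) Every self-financing outcome, with any term $L\le\infty$, stagnates almost surely. Moreover,*
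$$P(z_\infty\ge h)\le Ch^{-(1-\delta)/2}\quad\text{for all }h\ge1 .$$

*ii) For $L=\infty$, there is a narrow licensing scheme that works and satisfies*
$$P(z_\infty\ge h)\ge a\,h^{-(1-\delta)/2}\quad\text{for all }h\ge1 .$$

Without patents, agents tolerate a gap of fixed size. With perpetual patents, the tolerable gap grows to about $Kz_t$. This is not enough, because the troughs of a Brownian path grow in the same proportion. Each doubling of the best payoff is completed with probability about $2^{-1/K}$, however rich the economy has become.

The scheme in part ii) rewards an innovator with the right to sell the patents to the next generation. That generation pays more than its own use is worth, since it will resell them in turn. Innovation pauses while the price is run down. A long pause brings the reward close to the limit set by Proposition 1.

The exponent does not depend on the cost function, and broader patents cannot improve it. It is less than one, so under this scheme $z_\infty$ is finite almost surely but has infinite mean.

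# 5 The Length of Patents

Let $Z(L)$ be the supremum of $Ez_\infty$ over self-financing outcomes with term $L$.

**Theorem 2.** *Suppose that $\kappa=0$ and that $c$ has order $\beta\ge1$. For all sufficiently large finite $L$,*
$$a\,L^{\frac{(1+\delta)\beta}{4\beta-2}}\le Z(L)\le C\,L^{\frac{(1+\delta)\beta}{4\beta-2}} .$$
*The lower bound is attained by a broad licensing scheme.*

The exponent combines two effects. Reaching payoff $h$ requires exploring a distance of about $h^2$, with a typical gap of about $h$. The cheapest steps have a cost comparable to the gap, hence size $h^{1/\beta}$, and their total burden is $h^{3-1/\beta}$. Patents collect at most $2Lh$. Thus $h$ is limited to about $L^{\beta/(2\beta-1)}$. The economy must also survive all the earlier troughs, which by Theorem 1 has probability at best of order $h^{-\theta}$. The mean is therefore of order $h^{1-\theta}$.

Returns to patent length are always decreasing. The exponent equals $(1+\delta)/2$ for linear costs and $(1+\delta)/3$ for quadratic costs.

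# 6 Extensions

## 6.1 Positive Drift

GS show that a positive drift does not prevent stagnation. Theorem 1 shows that perpetual patents do not prevent it either. Together, they can.

**Theorem 3.** *Suppose that $\kappa>0$ and that $c$ has order $\beta>1$.*

*i) If $L<\infty$, every self-financing outcome stagnates almost surely. For all sufficiently large $L$,*
$$a\,L^{\beta/(\beta-1)}\le\log Z(L)\le C\,L^{\beta/(\beta-1)},$$
*and the lower bound is attained by a broad licensing scheme.*

*ii) If $L=\infty$, there is a broad licensing scheme that works and under which, with positive probability, $z_t\ge a\,t^{\beta/(\beta-1)}$ for all large $t$. In every self-financing outcome, $z_t=O(t^{\beta/(\beta-1)})$ almost surely.*

With steps of size $y$, patented technologies lead the public domain by about $\kappa Ly$. This lead pays for steps up to order $L^{1/(\beta-1)}$. Innovation ends only when a fall in the path erases the lead, and such falls are exponentially rare.

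## 6.2 Subsidies, Savings, and Commitment

The next result shows which forms of intervention escape Theorem 1.

**Proposition 2.** *Suppose that $\kappa=0$ and $L=\infty$.*

*i) Fix $b\ge0$, and allow an outside subsidy by relaxing budget balance to $r_t+r'_t\le bz_t$. Stagnation remains almost sure, and the largest value of $P(z_\infty\ge h)$ is of order $h^{-(1-\delta)/(2+b)}$, with constants that also depend on $b$.*

*ii) Each of the following changes to Definition 1, taken alone, permits an outcome with $P(\bar x_\infty=\infty)\ge1/2$:*

- *dropping the no-bubble condition;*
- *allowing a reserve fund, so that only $\sum_{s\le t}(r_s+r_s')\le0$ is required;*
- *dropping the participation constraint of the old.*

Thus a subsidy worth any fixed multiple of output fails if it cannot be saved, whereas a reserve fund succeeds with no outside money.

# 7 Conclusion

On a driftless path, the stagnation found by GS survives every self-financing patent system. Patents can change the distribution of the final technology, and we have determined the order of the best possible change. With positive drift and costs of order $\beta>1$, long patents are far more effective, but only perpetual ones can sustain growth.

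We have not identified the best constants, nor the best rates for narrow patents of finite term. It would also be useful to know how much of the attainable innovation a planner with a given social discount factor would choose to buy.

# Appendix

Write $M(x)=\max_{[0,x]}f$ and $d(x)=M(x)-f(x)$. Put $M_t=M(\bar x_t)$ and $d_t=d(\bar x_t)$, and let $O_t$ be the oscillation of $f$ on $[\bar x_t,\bar x_{t+1}]$. The *burden* of period $t$ is
$$D_t=\rho_t\mathbf 1_{\{y_t>0\}}+c(y_t).$$

Let $\mathcal G_x$ be generated by all lotteries and by $f$ on $[0,x]$. By induction, $\bar x_t$ is a $\mathcal G$-stopping time and $y_t$ is $\mathcal G_{\bar x_t}$-measurable. When $\kappa=0$, the conditional law of $O_t$ given $\mathcal G_{\bar x_t}$ is therefore that of $\sqrt{y_t}\,O$, where $O$ has all moments.

We use two known facts about driftless Brownian motion.

* **Azéma and Yor (1979).** For $F\in C^1$, we have $F(M(x))-F'(M(x))d(x)=F(0)+\int_0^xF'(M)\,df$.
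* **Lehoczky (1977).** Start the path and its running maximum at $m>0$, and let $k>0$. The path reaches $2m$ before its drawdown exceeds $k$ times its running maximum with probability $2^{-1/k}$.

### Proof of Proposition 1

If $y_t>0$, the agent who takes the longest step expects $z_t-\rho_t+\kappa y_t-c(y_t)$. In every case, each agent expects at most $z_t+\kappa y_t$. Hence $E_t[u_t+u_t']\le2z_t+2\kappa y_t-D_t$.

The young agent's constraint reads $E_t[u_t+r_t]-p_t+\delta E_tv_{t+1}\ge0$. Adding $v_t$ and using budget balance gives
$$v_t+D_t\le2(z_t-p_t)+2\kappa y_t+\delta E_tv_{t+1}. \tag{2}$$

Each payoff drawn in period $s$ is conditionally normal, with mean at most $z_s+\kappa y_s$ and variance at most $Y_s$. Thus $E_s[z_{s+1}-z_s]\le2\kappa y_s+\sqrt{Y_s}$. For $s\ge t$ we have $\sqrt{Y_s}\le\sqrt{Y_t}+\sum_{j=t}^s\sqrt{y_j}$. With $w(y)=2\kappa y+\sqrt y$, it follows that
$$E_tz_{t+k}\le z_t+k\sqrt{Y_t}+\sum_{j<k}(k-j)E_tw(y_{t+j}).$$

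Iterate (2) $n$ times. Use $p_s\ge p_t$ for $s\ge t$, and bound the last term by $v_s\le z_s-p_s+C+E_s|r_s'|$. With $B=2\sum_kk\delta^k$, we obtain
$$v_t+\sum_{j<n}\delta^jE_t\big[D_{t+j}-2\kappa y_{t+j}-Bw(y_{t+j})\big]\le K(z_t-p_t)+B\sqrt{Y_t}+\delta^n\big(C+E_t|r'_{t+n}|\big).$$
The cost grows at least linearly, and superlinearly if $\kappa>0$. Therefore $2\kappa y+Bw(y)\le c(y)/2+C$. The term $j=0$ is then at least $\rho_t\mathbf 1_{\{y_t>0\}}+c(y_t)/2-C$, and term $j$ is at least $-C\delta^j$. The last term on the right tends to zero in $L^1$, which proves (1). ∎

**Consequences when $\kappa=0$.** Apply (1) in a period $s\le t$ with $y_s=Y_t$. This gives $c(Y_t)/2\le Kz_t+C(1+\sqrt{Y_t})$. Hence
$$Y_t\le C(1+z_t),\qquad v_t\le C(1+z_t),\qquad \rho_t\mathbf 1_{\{y_t>0\}}\le Kz_t+C\sqrt{1+z_t}. \tag{3}$$
For $r\ge2$, the Burkholder–Davis–Gundy inequality gives $\|M_t\|_r\le C_r\|\bar x_t\|_r^{1/2}$. Since $z_t\le M_t$, we get $\|\bar x_{t+1}\|_r\le\|\bar x_t\|_r+C_r(1+\|\bar x_t\|_r^{1/2})$. Therefore
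$$\|\bar x_t\|_r\le C_r(1+t)^2,\qquad\|M_t\|_r\le C_r(1+t). \tag{4}$$
The derivation of (4) uses only $y_t\le C(1+z_t)$.

### Proof of Theorem 1

**Step 1: The upper bound.** We have $f(\bar x_t)=z_t-\rho_t$, $z_t\le M_t$ and $K>1$. So (3) provides a constant $C_0$ such that, whenever $y_t>0$,
$$d_t\le KM_t+C_0\sqrt{1+M_t},\qquad y_t\le C_0(1+M_t). \tag{5}$$

We first bound the distance explored below a given level $m$. While $M_t\le m$ and $y_t>0$, (5) gives $|f(\bar x_t)|\le R$ and $y_t\le R^2$, where $R=C(1+m)$. In such a period, $\cos(f(\bar x_t)/R)$ decreases in conditional expectation by
$$\cos(f(\bar x_t)/R)\,\big(1-e^{-y_t/2R^2}\big)\ge\frac{y_t}{8R^2}.$$
The cosine is bounded and $M_t$ is nondecreasing, so $E\sum_ty_t\mathbf 1_{\{M_t\le m\}}\le16R^2$. Summing over dyadic levels yields
$$E\sum_ty_t(1+M_t)^{-3}\le C. \tag{6}$$

Define
$$g(m)=Km+(C_0+1)(1+m)^{3/4},\qquad F(m)=\exp\int_0^m\frac{du}{g(u)} .$$
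Since $1/g(u)=\theta/u+O(u^{-5/4})$, we have $F(m)\asymp(1+m)^\theta$, and $F'=F/g$ is bounded. Consider
$$A=F(M)-F'(M)d=F'(M)\,\big(g(M)-d\big).$$
This is a martingale with bounded integrand and $A(0)=1$. Let $T$ be the first point at which $f=h$. Optional stopping at $T\wedge\bar x_n$, which has finite mean, gives
$$F(h)\,P(M_n\ge h)\le1+E\,A(\bar x_n)^-. \tag{7}$$

Suppose that $\bar x_n>0$, and let $t<n$ be the last period with $y_t>0$. Then $d_n\le d_t+O_t$. By (5), $g(M_n)\ge d_t+(1+M_t)^{3/4}$. Hence
$$A(\bar x_n)^-\le C\big(O_t-(1+M_t)^{3/4}\big)^+\le C\sum_sO_s^{11}(1+M_s)^{-15/2}.$$
Given $\mathcal G_{\bar x_s}$, term $s$ has mean $Cy_s^{11/2}(1+M_s)^{-15/2}$. By (5), this is at most $Cy_s(1+M_s)^{-3}$. So (6) bounds the right side of (7) uniformly in $n$, and
$$P\big(M(\bar x_\infty)\ge h\big)\le C(1+h)^{-\theta}. \tag{8}$$
Brownian motion is unbounded above, so $\bar x_\infty<\infty$ almost surely. This proves part i).

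**Step 2: A broad scheme.** We first build a broad scheme, which will also serve for Theorem 2. Fix $2\le L\le\infty$ and a target $H\le\infty$. For a large constant $m_*$ and a small constant $\eta$, chosen in Step 3, let
$$e(m)=m^{-1/4}+\eta\,(m/H)^{1/4}.$$
Let $y_*$ maximize $\delta\sqrt{y/2\pi}-c(y)$, and let $V_*>0$ be the maximum.

The scheme operates only in periods $t\le L-1$, so an agent who refuses gets zero from then on. Every agent who is not asked to innovate is offered the best known technology. In period 0, the young agent takes the step $y_*$. There are no transfers in periods 0 and 1, so he expects $V_*$.

From period 2 on, the scheme runs in consecutive *rounds*. Let $z$ and $\rho$ be the best payoff and the gap at the start of a round. Define $y$ by $c(y)=e(z)z$, and let $n$ be the least integer $n\ge2$ with $K\delta^n\le e(z)$. The round lasts $n$ periods. It takes place if it ends by period $L-1$ and
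$$m_*\le z<H,\qquad\rho\le(K-2e(z))\,z. \tag{9}$$
Otherwise the scheme ends.

Number the periods of the round $0,\dots,n-1$. In period 0, the young agent takes the step $y$, and the old agent pays him $z$. In period $k\ge1$, the young agent pays the old agent
$$P_k=\big(K(1-\delta^{n-k})-1\big)z. \tag{10}$$

Every old agent gets at least zero. Since $P_{n-1}=z$ and $P_k=(1+\delta)z+\delta P_{k+1}$ for $k<n-1$, every young agent who does not innovate gets at least zero over his life. The innovator expects at least
$$(z-\rho)-c(y)+z+\delta(z+P_1)=K(1-\delta^n)z-\rho-c(y),$$
which is nonnegative by (9). Thus all offers are accepted.

Our constants will ensure that $e(z)\le1\le z$ in every round. Steps are then at most $C_1z/2$, where $C_1=2\max\{1,1/c(1),y_*\}$. After the scheme ends, steps are bounded. Transfers are at most $Kz_t$, so (4) rules out a bubble. The scheme works.

**Step 3: The probability of success.** We ignore the deadline $L-1$ for now, and show that
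$$P(z_\infty\ge h)\ge a\,h^{-\theta}\quad\text{for all finite }h\in[1,H]. \tag{11}$$
Condition on a value $f(y_*)=m_0\in[m_*,2m_*]$, a range that has positive probability. In this step, $M$ denotes the running maximum from $y_*$ onward. Put $m_i=2^im_0$ and $e_i=e(m_i)$. Let $T_i$ be the first $x\ge y_*$ with $f(x)=m_i$, and let $j$ be the least index with $m_j\ge4h$. We may assume that $j\ge1$.

For $i<j$, let $G_i$ be the event that the following hold on $[T_i,T_{i+1}]$:

(a) $M-f\le\big(K-(K+4)e_i\big)M$;

(b) $T_{i+1}-T_i\le m_i^2/e_i$;

(c) $|f(x)-f(x')|\le e_im_i$ whenever $|x-x'|\le C_1m_i$.

These events are independent by the strong Markov property. For small $e_i$, Lehoczky's formula gives (a) probability at least $2^{-\theta}-Ce_i$.

On (a), the path stays in $[-2Km_i,2m_i]$. The mean exit time from this interval is at most $Cm_i^2$. By Markov's inequality, the probability that (a) holds and (b) fails is at most $Ce_i$.

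To treat (c), cover a length $m_i^2/e_i$ by overlapping windows of length $2C_1m_i$. The probability that (b) holds and (c) fails is at most $C(m_i/e_i)\exp(-ae_i^2m_i)$. This is at most $Ce_i$, because $e_i\ge m_i^{-1/4}$.

Hence $P(G_i)\ge2^{-\theta}(1-Ce_i)$, with $C$ independent of $m_*$ and $\eta$. Moreover, $\sum_{i<j}e_i\le C(m_*^{-1/4}+\eta)$. Fix $m_*$ large and $\eta$ small, so that every $e_i$ is small and
$$P(G_0\cap\dots\cap G_{j-1})\ge\tfrac12\,2^{-j\theta}\ge a\,h^{-\theta}.$$

Work on this event, and suppose that a round is due to start at a frontier $\bar x\in[T_i,T_{i+1})$ with $i<j$. The maximum $M=M(\bar x)\in[m_i,2m_i)$ is attained in $[T_i,\bar x]$. All earlier steps were at most $C_1m_i$, so that interval contains a tried technology within $C_1m_i$ of the maximizer. By (c),
$$(1-e_i)M\le z\le M.$$
In particular, $z\in[m_i/2,2m_i]$ and $e(z)\in[e_i/2,2e_i]$. By (a),
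$$\rho\le\frac{K-(K+4)e_i}{1-e_i}\,z\le(K-4e_i)z\le(K-2e(z))z .$$
So (9) holds unless $z\ge H$ already.

Property (c) also forces $T_j-T_{j-1}>C_1m_{j-1}$, so no step jumps over $[T_{j-1},T_j)$. Steps are bounded below. Hence either $z$ reaches $H$, or the frontier enters that interval and $z\ge m_{j-1}/2\ge h$. This proves (11).

**Step 4: Narrow patents.** Let $L=H=\infty$, and write $\bar f$ for the current frontier payoff. Under a narrow scheme, a young agent who refuses and takes a step $y$ expects at most
$$\bar f-c(y)+\delta E\max\{0,\bar f,\bar f+\sqrt y\,\xi\},$$
where $\xi$ is standard normal. Every refusal by a young agent therefore yields at most $(1+\delta)\bar f^++V_*$. An old agent who refuses gets at most the current best payoff, and at most $\bar f^+$ if he has never innovated.

Keep the initial step, the continuation rule (9) and the definition of $n$. Start rounds in period 1, make every step equal to $y_*$, and modify the rounds as follows.

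*If $\bar f\ge0$,* the round consists of the step alone, with no transfers. The innovator uses the best technology for free when old. He expects at least $(1+\delta)\bar f+V_*$ and accepts. The same argument covers period 0.

*If $\bar f<0$,* the round begins with an extra period without innovation or transfers. The step and the payment $z$ follow as in Step 2. Let $\bar f_{\rm new}$ be the result, and put $\tilde z=(z-V_*-\bar f_{\rm new}^+)^+$. If $\tilde z=0$, the round ends. Otherwise it continues with the payments (10), with $\tilde z$ in place of $z$.

We check the incentives in the second case, enlarging $m_*$ if necessary.

- The young agent of the extra period gets $z\ge V_*$ and then zero. His refusal payoff when old is $\bar f^+=0$. Every other old agent gets at least the current best payoff.
- A young agent who makes one of the payments (10) gets at least $(1+\delta)(z-\tilde z)=(1+\delta)(\bar f_{\rm new}^++V_*)$.
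- Since $E\tilde z\ge z-V_*-\sqrt{y_*}$, the innovator expects at least $K(1-\delta^n)z-\rho-C\ge z^{3/4}-C\ge V_*$.

The bounds on steps and transfers are unchanged, so the narrow scheme works. Step 3 used only the rule (9), the absence of experiments inside the frontier, and steps that are bounded below and at most $C_1z/2$. It therefore applies again and proves part ii). ∎

### Proof of Theorem 2

**Step 1: The lower bound.** Use the broad scheme above with finite $H$, and take $h=H$. We count the periods needed on $G_0\cap\dots\cap G_{j-1}$.

A round that starts in $[T_i,T_{i+1})$ has a step of at least $a(e_im_i)^{1/\beta}$ and lasts at most $C/e_i$ periods. By (b), there are at most $Cm_i^{2-1/\beta}e_i^{-2}$ such rounds. Since $e_i\ge\eta(m_i/H)^{1/4}$ and $2-1/\beta\ge1$, the total number of periods is at most
$$2+C\sum_{i<j}m_i^{2-1/\beta}(H/m_i)^{3/4}\le CH^{2-1/\beta}.$$
Choose $H=aL^{\beta/(2\beta-1)}$ with $a$ small. For large $L$, the deadline does not bind on this event before $H$ is reached. Then (11) gives $Ez_\infty\ge aH^{1-\theta}$, which is the claimed order.

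**Step 2: Total burden is bounded by total royalties.** Fix a self-financing outcome and $\gamma\in(\delta,1)$. Let $N$ be independent of everything else, with $P(N>t)=\gamma^t$, and include $N$ in $\mathcal G_0$.

Multiply (2) by $\gamma^t$, take expectations and sum. The series converge by (3) and (4). The terms in $v$ can be dropped, since $v_t\ge0$ and $\gamma>\delta$. We obtain
$$E\sum_{t<N}D_t\le2E\sum_{t<N}(z_t-z_{t-L})\le2L\,EM_N. \tag{12}$$

**Step 3: The burden needed to reach a given level.** Put $q=3-1/\beta\in[2,3)$. Note that $q/2\le\beta$.

**Lemma 1.** $EM_N^q\le C\big(1+E\sum_{t<N}D_t\big)$.

*Proof.* Let $\psi(r)=((r-1)^+)^q$. For $r\ge0$ and standard normal $\xi$,
$$E\psi(r+\sqrt y\,\xi)-\psi(r)=\tfrac12\int_0^yE\psi''(r+\sqrt s\,\xi)\,ds .$$
We claim that this is at most $C(r+c(y))$.

If $y\ge1$, it is at most $C(r^{1-1/\beta}y+y^{q/2})$. By Young's inequality, this is at most $C(r+y^\beta)$.

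If $y<1$, use $\psi''(w)\le Cw\mathbf 1_{\{w>1\}}$. The integrand is at most $Cr$ when $r\ge1/2$. When $r<1/2$, the inequality $w=r+\sqrt s\,\xi>1$ implies $w\le4s\xi^2$, so the integrand is at most $Cy$. The total is at most $C(r+y^2)$. Assumption 1 gives $y^2\le Cc(y)$ on $[0,1]$, and the claim follows.

Let $\hat\rho_t=\max_{s\le t}f(\bar x_s)-f(\bar x_t)$. Then $\hat\rho_t\le\rho_t$, and $\hat\rho_{t+1}$ has the conditional law of $(\hat\rho_t+\sqrt{y_t}\,\xi)^+$. The claim gives
$$E\psi(\hat\rho_N)\le CE\sum_{t<N}D_t .$$
Since $\psi(w)\le\min\{w^4,w^q\}$ for $w\ge0$, we also have $E_t\psi(O_t)\le C\min\{y_t^2,y_t^{q/2}\}\le Cc(y_t)$. Now $d_N\le\hat\rho_N+\max_{t<N}O_t$, so
$$Ed_N^q\le C\Big(1+E\sum_{t<N}D_t\Big).$$

Finally, apply the Azéma–Yor identity with $F(m)=m^q$. Optional stopping at $\bar x_N$ is justified by (4), and gives $EM_N^q=qE[M_N^{q-1}d_N]$. Hölder's inequality yields $\|M_N\|_q\le q\|d_N\|_q$. ∎

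**Step 4: The upper bound.** Let $\mu=EM_N$, which is finite by (4). For every $H\ge1$, inequalities (8) and (12) and Lemma 1 give
$$\mu\le E[M_N\wedge H]+H^{1-q}EM_N^q\le CH^{1-\theta}+C_2(1+L\mu)H^{1-q},$$
where we may take $C_2\ge1$. Choose $H$ so that $C_2LH^{1-q}=1/2$. Then $\mu\le CL^{(1-\theta)/(q-1)}$, uniformly in $\gamma$. Letting $\gamma\to1$ gives the same bound for $EM(\bar x_\infty)$, and hence for $Ez_\infty$. The exponent is
$$\frac{1-\theta}{q-1}=\frac{(1+\delta)\beta}{4\beta-2}.\qquad∎$$

### Proof of Theorem 3

**Step 1: Stagnation for finite $L$.** Let $\varepsilon>0$ be a small constant. Consider any $X$ such that $\lambda=\log X$ satisfies $L\le\varepsilon\lambda^{1-1/\beta}$. Small $\varepsilon$ forces $X$ to be large. Put $a_0=1/(2(1+\kappa)^2)$ and
$$\omega(u)=\kappa u+C_3\sqrt{(1+u)\lambda}.$$
For a suitable constant $C_3$, each of the following has probability at least $1-X^{-2}$:

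(A) $|f(x)-f(x')|\le\omega(|x-x'|)$ for all $x,x'\in[0,X]$;

(B) $f(\zeta+a_0\lambda)\le f(\zeta)-a_0\lambda$ for some interval $[\zeta,\zeta+a_0\lambda]\subset[0,X]$.

For (A), take a union bound over the increments between integers and the oscillations on unit intervals. For (B), there are $\lfloor X/(a_0\lambda)\rfloor$ independent candidate intervals. Each succeeds with probability $\Phi(-\sqrt{\lambda/2})\ge X^{-1/2}$, where $\Phi$ is the normal distribution function.

Assume (A) and (B), and consider a period with $\bar x_t\le X$. Every point of $[0,\bar x_t]$ lies within $LY_t$ of some $\bar x_s$ with $s\le(t-L)^+$. Hence $z_t-p_t\le\omega(LY_t)$. Applying (1) in a period in which the step $Y_t$ was taken gives
$$\tfrac12c(Y_t)\le K\omega(LY_t)+C(1+\sqrt{Y_t}).$$
If $Y_t>\lambda^{1/\beta}$, then $1\le LY_t\le\varepsilon Y_t^\beta$ and $\lambda\le Y_t^\beta$. The right side is then at most $C\sqrt\varepsilon\,Y_t^\beta$, which is impossible for small $\varepsilon$. So $LY_t\le\varepsilon\lambda$. Since $\varepsilon\lambda\ge1$, (1) now gives
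$$y_t\le\varepsilon\lambda,\qquad\rho_t\mathbf 1_{\{y_t>0\}}\le C\sqrt\varepsilon\,\lambda. \tag{13}$$

Suppose that $\bar x_\infty>X$. Choose $s\le t$ with $\bar x_s\le\zeta<\bar x_{s+1}$ and $\bar x_t\le\zeta+a_0\lambda<\bar x_{t+1}$. Then $y_t>0$, and
$$\rho_t\ge f(\bar x_s)-f(\bar x_t)\ge a_0\lambda-2\omega(\varepsilon\lambda)\ge(a_0-C\sqrt\varepsilon)\lambda .$$
This contradicts (13) for small $\varepsilon$.

Thus $P(\bar x_\infty>X)\le2X^{-2}$ whenever $\log X\ge(L/\varepsilon)^{\beta/(\beta-1)}$, and the economy stagnates almost surely. Doob's inequality gives $Ez_\infty\le\kappa E\bar x_\infty+2(E\bar x_\infty)^{1/2}$. The upper bound in part i) follows.

**Step 2: A scheme without transfers.** Let $L\le\infty$, $\alpha=1/(\beta-1)$ and $\tau=\min\{t,L\}$. For a small constant $\eta$, offer the young agent the step
$$y_t=\eta(1+\tau)^\alpha,$$
and offer the old agent the best known technology. In this step, $\bar x_t$ denotes the planned, deterministic frontier. The scheme ends in the first period $t\ge1$ in which the event
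$$S_t=\big\{f(\bar x_t)-f(\bar x_s)\ge c(y_t)+\sqrt{y_t}\ \text{ for all }s\le(t-L)^+\big\}$$
fails.

Old agents accept. The first young agent accepts if $\delta\sqrt{\eta/2\pi}\ge c(\eta)$, which holds for small $\eta$. A later young agent who accepts expects at least
$$f(\bar x_t)-c(y_t)+\delta z_t\ge p_t+\sqrt{y_t}+\delta p_{t+1}.$$
If he refuses, his first choice has mean at most $p_t$ and variance at most $y_t$. He then expects at most $p_t+\delta(p_{t+1}+\sqrt{y_t})$ over his life. So the scheme works.

Put $\Delta_t=\bar x_t-\bar x_{t-L}\ge\eta\tau^{\alpha+1}/(\alpha+1)$. Since $\alpha\beta=\alpha+1$,
$$c(y_t)+\sqrt{y_t}\le C+C\eta^{\beta-1}\Delta_t .$$
Fix $\eta$ small. There is then a constant $t_0$ such that the right side is at most $3\kappa\Delta_t/4$ whenever $\tau\ge t_0$.

For such $t$, consider the standard Brownian motion $W(u)=f(\bar x_t)-f(\bar x_t-u)-\kappa u$. If $S_t$ fails, then for some $u\ge\Delta_t$,
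$$W(u)<-\kappa u/4\le-\kappa\Delta_t/8-\kappa u/8 .$$
The probability of crossing this line is at most $\exp(-\kappa^2\Delta_t/32)$. Thus
$$P(S_t)\ge1-\exp(-a_1\tau^{\alpha+1})$$
for a constant $a_1>0$. For $t<t_0\le L$, the probability $P(S_t)$ is positive and does not depend on $L$.

Each $S_t$ is an increasing event in the independent increments $f(\bar x_{s+1})-f(\bar x_s)$. Such events are positively correlated (Harris (1960)), so $P(\bigcap_{t\le n}S_t)\ge\prod_{t\le n}P(S_t)$.

For finite $L\ge t_0$ and $n=\lfloor\exp(a_1L^{\alpha+1})\rfloor$, the product is bounded below uniformly in $L$. On the intersection, the frontier payoff rises by at least $\sqrt\eta$ every $L$ periods, so $z_n\ge\sqrt\eta\lfloor n/L\rfloor$. Since $\alpha+1=\beta/(\beta-1)$, this completes part i).

For $L=\infty$, the infinite product is positive. On $\bigcap_tS_t$ we have $z_t\ge c(y_t)\ge a\,t^{\alpha+1}$ for large $t$.

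**Step 3: The maximal growth rate.** As in (3), Proposition 1 gives $y_t\le C(1+z_t)^{1/\beta}$. Almost surely, $f(x)/(1+x)$ is bounded, so $y_t=O((1+\bar x_t)^{1/\beta})$. Hence $(1+\bar x_t)^{1-1/\beta}$ has bounded increments, and $z_t=O(1+\bar x_t)=O(t^{\beta/(\beta-1)})$. ∎

### Proof of Proposition 2

i) Inequality (2) becomes $v_t+D_t\le(2+b)z_t+\delta E_tv_{t+1}$. The proof of Proposition 1 then gives (1) with $K=(2+b)/(1-\delta)$. Step 1 of Theorem 1 applies with $\theta=1/K$.

For the lower bound, use the broad scheme with this $K$, and give the subsidy $bz$ to the young agent in each period of a round. The payments (10) satisfy $P_{n-1}=(1+b)z$ and $P_k=(1+b+\delta)z+\delta P_{k+1}$. The innovator again expects at least $K(1-\delta^n)z-\rho-c(y)$. So all agents accept, and Step 3 is unchanged.

ii) In each construction, agents who do not innovate use the best known technology.

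*Bubble.* Every young agent takes a step of size one and pays $P_t$ to the old agent, where $P_0=0$ and $\delta P_{t+1}=P_t+\rho_t+c(1)$. The young agent expects at least $(1+\delta)z_t$, the old agent gets at least $z_t$, and $\bar x_t=t$.

The other two constructions begin with periods 0 and 1 of the broad scheme. They continue if $f(y_*)>0$, which has probability $1/2$.

*Reserve fund.* Each agent pays $z_t$ into the fund. Whenever the fund holds at least $\rho_t+c(1)$, it pays that amount to the young agent, who takes a step of size one. All expected payoffs are nonnegative, and each wait between steps is finite.

*Commitment by the old.* In each period, a public lottery succeeds with probability $\min\{1,z_t/(\rho_t+c(1))\}$. If it does, the young agent takes a step of size one, and the old agent pays him $\rho_t+c(1)$. Before the lottery, the old agent's expected payoff is nonnegative, so every young agent participates. The success probability is positive and constant between steps, so infinitely many steps occur. Transfers have mean at most $Ez_t=O(\sqrt t)$, so there is no bubble. ∎
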